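\documentclass[12pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}[thm]
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\operatorname{F}}
\newcommand{\f}{\operatorname{f}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\reach}{\operatorname{R}}
\newcommand{\chainreach}{\operatorname{CR}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\closure}[1]{\overline{#1}}
\newcommand{\multito}{\rightrightarrows}

\title{A Short Proof of the Fitzsimmons--Liu Theorem on Chain Reachable Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A discrete-time system is chain reachable robust if, from every initial point, its chain reachable set is the closure of its reachable set. Fitzsimmons and Liu proved that a robust continuous multifunction on a compact connected metric space has either one minimal set or infinitely many non-isolated ones. They also proved that these sets are Lyapunov stable, and that a unique one attracts every orbit if the system is single-valued. We give a short self-contained proof, based on one lemma about trapping regions. Under the same hypotheses the proof shows more: the minimal set is always unique.
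\end{abstract}

\section{Introduction}

The reachable set of a control system is often approximated by allowing a small error at each step. As the error tends to zero these approximations shrink to the chain reachable set, which may be much larger than the closure of the reachable set. When the two agree the system is called chain reachable robust. Collins \cite{collins} related this property to the computability of the reachable set, so one would like to know which systems have it.

Fitzsimmons and Liu showed that it is very restrictive. Their main result \cite[Theorem~3]{FL} says that a robust continuous multifunction on a compact connected metric space satisfies one of the following.
\begin{enumerate}
\item[(I)] There is exactly one minimal set, and it is Lyapunov stable. If the multifunction is single-valued, this set is the $\omega$-limit set of every point.
\item[(II)] There are infinitely many minimal sets, all Lyapunov stable. For each minimal set $A$ and each open $V\supseteq A$, some minimal set lies in $V\setminus A$.
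\end{enumerate}
Their proof combines an $\epsilon$-$\delta$ form of robustness with a perturbation lemma for initial sets to show that the closed reachable set depends continuously on the initial point. It then obtains minimal sets from Zorn's lemma, studies their weak basins with the help of results from \cite{masters}, and shows that the weak basin of an isolated minimal set is open and closed.

We prove directly that, under the same hypotheses, (I) always holds (Theorem~\ref{thm:main}). The main change is to apply the connectedness argument to a trapping region in place of a minimal set. No isolation assumption is then needed, and one finds that any two nonempty closed invariant sets meet. The intersection of all of them is the minimal set. Continuity of the reachable set, the results on weak basins, Zorn's lemma and the division into cases all drop out, and we rely on nothing beyond elementary topology.

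Several ingredients are borrowed. Building trapping regions from $\epsilon$-chains is Conley's idea \cite{conley}; see Akin \cite{akin} for closed relations. The set $Z$ in the proof of Lemma~\ref{lem:meet} is an invariance kernel in the sense of Aubin \cite{aubin}, and for a single-valued map it is Conley's dual repeller. The nested-intersection step in Lemma~\ref{lem:trap} and the final argument about $\omega$-limit sets are standard, and also occur in \cite[Lemma~1 and Proposition~3]{FL}. We prove both in full.

Among related results, Teixeira \cite[Theorem~B]{teixeira} showed that, for a flow on a connected manifold, a compact minimal set that is not a limit of unstable ones is either asymptotically stable or has continuum many minimal sets nearby. Kawaguchi \cite[Proposition~5.1]{kawaguchi} showed that a continuous map of a compact connected metric space is chain continuous everywhere, a stronger property than robustness, exactly when its iterated images shrink to a point. Fitzsimmons continued the study of robustness in his doctoral thesis \cite{phd}, which, as we recall it, identifies the robust continuous maps of the real line with contractions in a suitable metric. We have not been able to consult its full text. We therefore claim no priority for uniqueness itself, and our comparison is with \cite{FL}, the only proof of the theorem that we have seen.

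Section~\ref{sec:prelim} fixes the definitions, Section~\ref{sec:main} contains the proof, and Section~\ref{sec:conclusions} comments on the hypotheses.

\section{Preliminaries}\label{sec:prelim}

Throughout, $(X,\dist)$ is a nonempty metric space and $\F:X\multito X$ is a multifunction: it assigns to each $x\in X$ a nonempty set $\F[x]\subseteq X$, which need not be closed. The dynamics are $x_{n+1}\in\F[x_n]$. For $S\subseteq X$ and $\epsilon>0$ we write
\[
\F[S]=\bigcup_{s\in S}\F[s],\qquad
\ball_\epsilon(S)=\{y\in X:\dist(y,s)<\epsilon\text{ for some }s\in S\}.
\]

\begin{definition}
The reachable set of $S\subseteq X$ is $\reach[S]=\bigcup_{n\ge 0}\F^{\circ n}[S]$, where $\F^{\circ 0}[S]=S$. We write $\reach[x]$ for $\reach[\{x\}]$.

An $\epsilon$-chain from $x$ to $y$ with $N\ge 0$ steps is a sequence $x=y_0,\dots,y_N=y$ such that $y_i\in\ball_\epsilon(\F[y_{i-1}])$ for $1\le i\le N$. The chain reachable set $\chainreach[x]$ consists of those $y$ for which there is an $\epsilon$-chain from $x$ to $y$ for every $\epsilon>0$.

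We call $\F$ robust if $\chainreach[x]=\closure{\reach[x]}$ for every $x\in X$.
\end{definition}

\subsection{Multifunctions}

\begin{definition}
For $S\subseteq X$ put $\F^+[S]=\{x\in X:\F[x]\subseteq S\}$. The multifunction $\F$ is upper semicontinuous (u.s.c.) if $\F^+$ takes open sets to open sets, lower semicontinuous (l.s.c.) if $\F^+$ takes closed sets to closed sets, and continuous if both hold.
\end{definition}

Taking complements gives the usual form of lower semicontinuity: the set $\{x:\F[x]\cap V\ne\emptyset\}$ is open for every open $V$. If $\F[x]=\{\f(x)\}$ is single-valued, either kind of semicontinuity means that $\f$ is continuous.

When $\F$ is l.s.c., every $S\subseteq X$ satisfies
\begin{equation}\label{eqn:lsc}
\F[\closure{S}]\subseteq\closure{\F[S]},
\end{equation}
because $\F^+\big[\,\closure{\F[S]}\,\big]$ is a closed set containing $S$.

\subsection{Minimal Sets and Traps}

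\begin{definition}
A set $S\subseteq X$ is invariant if $\F[S]\subseteq S$. A minimal set is a nonempty closed invariant set with no proper subset of the same kind. A set $A$ is Lyapunov stable if for each open $V\supseteq A$ there is an open $W\supseteq A$ with $\reach[W]\subseteq V$. A trapping region, or trap, is an open set $W$ with $\closure{\F[W]}\subseteq W$.
\end{definition}

Traps are invariant, and so are unions and intersections of invariant sets. A closed invariant set contains $\closure{\reach[x]}$ for each of its points $x$. By (\ref{eqn:lsc}), the closure of an invariant set is invariant when $\F$ is l.s.c.

\begin{example}\label{ex:identity}
Let $X$ be compact and connected, with more than one point, and let $\F[x]=\{x\}$. The minimal sets are the singletons and they behave as in (II); this map is suggested in \cite{FL} as an illustration of that alternative. However, it is not robust. The endpoints of the $\epsilon$-chains from $x$ form a nonempty open and closed set, so $\chainreach[x]=X$, whereas $\closure{\reach[x]}=\{x\}$.
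\end{example}

\section{Consequences of Robustness in Compact Spaces}\label{sec:main}

Chains and robustness enter the proof only through the following lemma.

\begin{lem}\label{lem:trap}
Let $X$ be a compact metric space and $\F:X\multito X$ be robust and continuous. If $V$ is open and $\closure{\reach[x]}\subseteq V$, then there is a trap $W$ with $x\in W\subseteq V$.
\end{lem}

\begin{proof}
Let $U_\epsilon$ be the set of endpoints of the $\epsilon$-chains from $x$ with at least one step. Looking at the last step of a chain gives
\[
U_\epsilon=\ball_\epsilon\big(\F[x]\cup\F[U_\epsilon]\big).
\]
So $U_\epsilon$ is open and contains both $\F[x]$ and $\closure{\F[U_\epsilon]}$. Moving the endpoint of a chain by less than $\epsilon$ shows that $\closure{U_\epsilon}\subseteq U_{2\epsilon}$. Hence the nested compact sets $\closure{U_\epsilon}$ satisfy
\[
\bigcap_{\epsilon>0}\closure{U_\epsilon}\subseteq\chainreach[x]=\closure{\reach[x]}\subseteq V,
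\]
and we can fix $U=U_\epsilon$ with $\closure{U}\subseteq V$.

Put $W=V\cap\F^+[U]$. This set contains $x$, and it is open because $\F$ is u.s.c. By (\ref{eqn:lsc}) we have $\F[\closure{U}]\subseteq\closure{\F[U]}\subseteq U$, so $\closure{U}\subseteq W$. Since $\F[W]\subseteq U$, it follows that $\closure{\F[W]}\subseteq W$.
\end{proof}

We now use Lemma~\ref{lem:trap} twice: once to obtain a trap, and once at the points that can never enter it.

\begin{lem}\label{lem:meet}
Let $X$ be a compact connected metric space and $\F:X\multito X$ be robust and continuous. Then any two nonempty closed invariant sets $C$ and $D$ meet.
\end{lem}

\begin{proof}
Suppose not. Lemma~\ref{lem:trap}, applied at a point of $C$, gives a nonempty trap $W\subseteq X\setminus D$. Let $Z$ be the union of all invariant sets disjoint from $W$. Then $D\subseteq Z\subseteq X\setminus W$, so $Z$ is neither empty nor all of $X$. We contradict connectedness by showing that $Z$ is closed and open.

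The set $\closure{Z}$ is invariant by (\ref{eqn:lsc}), and it misses $W$ because $W$ is open. Thus $\closure{Z}\subseteq Z$.

Let $z\in Z$. Then $\closure{\reach[z]}\subseteq Z\subseteq X\setminus\closure{\F[W]}$, so Lemma~\ref{lem:trap} gives a trap $W'\ni z$ disjoint from $\closure{\F[W]}$. Now
\[
\F[W\cap W']\subseteq\F[W]\cap W'=\emptyset,
\]
and since $\F$ has nonempty values, $W\cap W'=\emptyset$. As $W'$ is invariant, $W'\subseteq Z$. Thus $Z$ is open.
\end{proof}

\begin{thm}\label{thm:main}
Let $X$ be a compact connected metric space and $\F:X\multito X$ be robust and continuous. Then $\F$ has exactly one minimal set $A$, and $A$ is Lyapunov stable. If moreover $\F=\{\f\}$ is single-valued, then for every $x\in X$,
\[
\omega(x):=\bigcap_{N\ge 0}\closure{\{\f^{\circ n}(x):n\ge N\}}=A.
\]
\end{thm}

\begin{proof}
The family of nonempty closed invariant sets contains $X$, and by Lemma~\ref{lem:meet} it is closed under finite intersections. By compactness the intersection $A$ of the whole family is nonempty. So $A$ is the least member of the family, and hence the only minimal set.

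Let $V\supseteq A$ be open. By Lemma~\ref{lem:trap}, each point of $A$ lies in a trap contained in $V$. The union $W$ of these traps is open and invariant, so $A\subseteq W=\reach[W]\subseteq V$. This is Lyapunov stability.

Finally, let $\F=\{\f\}$. The closed set $\omega(x)$ is nonempty by compactness and invariant by continuity of $\f$, so $A\subseteq\omega(x)$. With $V$ and $W$ as above, the orbit of $x$ therefore enters $W$, and from then on it stays in $V$. Taking $V=\ball_\epsilon(A)$ with $\epsilon>0$ arbitrary gives $\dist(\f^{\circ n}(x),A)\to0$, so $\omega(x)\subseteq A$.
\end{proof}

Theorem~\ref{thm:main} is statement (I), obtained under exactly the hypotheses of \cite[Theorem~3]{FL}. It therefore proves that theorem in full, and shows that (II) never occurs. It also removes the analyticity assumption, and the assumption on the minimal sets, from the corollary on interval maps in \cite{FL}.

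\begin{cor}
A robust continuous map $\f:[a,b]\to[a,b]$ has exactly one fixed point. This point is Lyapunov stable and every orbit converges to it.
\end{cor}

\begin{proof}
The intermediate value theorem gives a fixed point. For any fixed point $p$ the set $\{p\}$ is minimal, so it is the set $A$ of Theorem~\ref{thm:main}.
\end{proof}

\section{Discussion and Conclusions}\label{sec:conclusions}

Example~\ref{ex:identity} explains why the argument of \cite{FL} ends in a dichotomy. That argument uses robustness only to obtain upper semicontinuity of $x\mapsto\closure{\reach[x]}$, a property that the identity map also has. Lemma~\ref{lem:trap} keeps slightly more: the invariant neighborhoods satisfy $\closure{\F[W]}\subseteq W$. This inclusion is what makes $Z$ open in Lemma~\ref{lem:meet}.

Connectedness cannot be dropped from Theorem~\ref{thm:main}, as the identity on a two-point space shows. Neither can either half of continuity. On $[0,1]$, let $\F[x]$ be $\{0\}$ for $x<\frac13$, $\{0,1\}$ for $\frac13<x<\frac23$, and $\{1\}$ for $x>\frac23$. Choosing the larger adjacent value at $\frac13$ and $\frac23$ makes $\F$ u.s.c., and choosing the smaller makes it l.s.c. In both cases, for $\epsilon<\frac13$, an $\epsilon$-chain from $x$ stays in $\ball_\epsilon(\F[x])$ from its first step on. Hence $\chainreach[x]=\{x\}\cup\F[x]=\closure{\reach[x]}$, so $\F$ is robust, yet it has exactly two minimal sets, $\{0\}$ and $\{1\}$.

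\end{document}
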